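\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cl}{Claim}
\newtheorem{result}{Result}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Inapproximability of SD-Truthful, Anonymous and Pareto Optimal Lotteries in One-sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The assignment probabilities of Random Serial Dictatorship are hard to approximate. We show that this hardness follows from its axioms. Consider any mechanism for matching $n$ agents to $n$ items that is ex post Pareto optimal and truthful with respect to stochastic dominance (SD-truthful). If the mechanism is anonymous, then even for strict preferences its assignment probabilities cannot be approximated in polynomial time within a factor $2^{n^\delta}$, for an absolute constant $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$. If the mechanism accepts ties and merely treats equal reports equally, then on an explicit family of profiles its probabilities count the sets of agents covered by maximum matchings of a bipartite graph. Its probabilities and its expected welfare are therefore \#P-hard to compute. Both results rest on a structural theorem. When all agents prefer the same $u$ items to the rest, and rank the rest in the same strict order, an agent's chances are a sum of terms that each depend on at most $u-1$ other reports.
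\end{abstract}

\section{Introduction}

In one-sided matching, $n$ indivisible items are assigned without money to $n$ agents with private preferences. A designer would like the mechanism to be truthful, symmetric and Pareto optimal. Zhou~\cite{Zhou} proved this impossible when optimality is required ex ante. When it is required only ex post, \emph{Random Serial Dictatorship} (RSD) has all three properties: the agents pick their favorite remaining items in a uniformly random order.

RSD is easy to run, but it is hard to tell an agent what her chances are. They are \#P-hard to compute~\cite{ABB,SS} and NP-hard to approximate multiplicatively~\cite{SS}. The probabilistic serial mechanism~\cite{BM01} computes its probabilities explicitly, but it is not truthful. Since RSD is now known not to be the only mechanism with the three properties~\cite{BE,BH}, one may hope that another one is tractable.

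Adamczyk, Sankowski and Zhang~\cite{ASZ} suggested that the difficulty lies in the requirements themselves. For dichotomous preferences they observed that a uniformly random maximum matching is truthful, symmetric and optimal. They conjectured that \emph{every} mechanism with these properties is tied to counting maximum matchings, and is \#P-hard for that reason. Dichotomous preferences do leave a way out, at least for truthfulness in expectation: the egalitarian solution~\cite{BM04} can be computed by network flows~\cite{KS}. We show that their intuition is right for general preferences.

Our notion of truthfulness is \emph{SD-truthfulness}: the lottery obtained by telling the truth stochastically dominates the lottery obtained by lying. It holds for every mechanism that is truthful for each outcome of its coins, which is the definition in~\cite{ASZ}. It also holds for every ordinal mechanism that is truthful in expectation. Call a mechanism \emph{admissible} if it is SD-truthful, symmetric and ex post Pareto optimal. We start with a restriction on how such a mechanism can use the reports.

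\begin{result}
Suppose that all agents prefer a set $U$ of $u$ items to the other items, and rank the other items in the same strict order. In every admissible mechanism, the probability that an agent receives an item from a given upper set $S\subseteq U$ of her order is a sum of terms, each depending on the reports of at most $u-1$ other agents.
\end{result}

RSD has this property because only its first $u$ agents compete for $U$. The point is that the axioms force it, however many agents there are. For an anonymous mechanism, the probability is then a polynomial of low degree in the numbers of agents of each type. This leads to our main result.

\begin{result}
There is a constant $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no anonymous admissible mechanism for strict preferences has assignment probabilities that can be approximated within a factor $2^{n^\delta}$ in randomized polynomial time.
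\end{result}

The proof does not determine what the mechanism does on the profile that is queried. It determines a single coefficient of the polynomial, which corresponds to a small vertex cover of a graph. This coefficient forces the polynomial to be large at a random point, whatever the other coefficients are.

When ties are allowed we can drop anonymity and obtain an exact formula.

\begin{result}
Every bipartite graph gives a profile of normalized von Neumann--Morgenstern preferences, with ties, on which all admissible mechanisms agree on one agent's chance of receiving a favorite item. This chance determines the number of vertex sets on one side that can be perfectly matched to the other side. Consequently, for every admissible mechanism that accepts ties, the assignment probabilities and the expected social welfare are \#P-hard to compute.
\end{result}

These results concern evaluating a lottery. Drawing a matching from it can be easy, as RSD shows. They do not cover cardinal mechanisms that are truthful only in expectation.

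\subsection{Related work}

The closest work is that of Aziz, Brandt and Brill~\cite{ABB} and of Saban and Sethuraman~\cite{SS}, who proved the hardness results quoted above. Their proofs use the definition of RSD, and so concern that one mechanism. For RSD itself, \cite{SS} is stronger than our bound, since it shows that deciding whether a probability is positive is NP-complete. We take our counting problem, due to Colbourn, Provan and Vertigan~\cite{CPV}, from the reduction in~\cite{ABB}. Caragiannis and Homrighausen~\cite{CH} study how well the welfare of RSD can be estimated by sampling.

Bogomolnaia and Moulin~\cite{BM01} showed that for three agents with strict preferences, every admissible mechanism has the probabilities of RSD. Had this been true for all $n$, the hardness of RSD would transfer to all admissible mechanisms. Building on Erdil~\cite{Erdil}, Basteck and Ehlers~\cite{BE} refuted it for $n\ge5$, even for anonymous mechanisms. Ben Zaquen and Holzman~\cite{BH} found all market sizes for which it holds. Like them, and like Brandt, Greger and Romen~\cite{BGR}, we use only linear equations implied by the axioms. The equations for truthfulness go back to Gibbard~\cite{Gibbard}. Lemma~\ref{lem:anti} is an elementary discrete analogue of the anticoncentration inequality of Carbery and Wright~\cite{CW}. Its proof follows Kane's idea~\cite{Kane} of comparing a polynomial with its derivatives at a random point.

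\section{Preliminaries}

\paragraph{The model}
There are $n$ agents and a set $I$ of $n$ items. Agent $a$ reports a valuation $v_a\in[0,1]^I$. In the \emph{normalized} setting every such report is allowed, and in the \emph{strict} setting only reports without ties are allowed. For every $n$ and every profile of reports, a mechanism returns a lottery over perfect matchings. An \emph{upper set} of $v_a$ is a set $\{i: v_a(i)>\theta\}$ with $\theta$ real. A mechanism is
\begin{itemize}
\item \emph{SD-truthful} if no misreport increases an agent's probability of receiving an item from an upper set of her valuation;
\item \emph{symmetric} if agents with equal reports have equal assignment probabilities, and \emph{anonymous} if permuting the reports permutes the agents' probabilities in the same way;
\item \emph{ex post Pareto optimal} if it never returns a Pareto dominated matching.
\end{itemize}
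We fix one valuation for each order of the items, in any way, and from now on treat reports as orders.

For $S\subseteq I$, let $F_a(S)$ be the probability that $a$ receives an item \emph{outside} $S$ when she reports an order that has $S$ as an upper set. Applying SD-truthfulness in both directions shows that the choice of this order does not matter. Thus $F_a(S)$ depends only on the reports of the other agents. If $S\subseteq S'$ are upper sets of her report, then $a$ receives an item of $S'\setminus S$ with probability $F_a(S)-F_a(S')$. We write $S+i$ for $S\cup\{i\}$.

\paragraph{RSD and runs}
In a \emph{run}, some of the agents take turns, and each picks one of her favorite free items. The run \emph{exhausts} $S$ if no item of $S$ is free at its end. Every Pareto optimal matching is the outcome of a run of all agents. Indeed, its envy relation is acyclic, so each agent can pick after those she envies.

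For strict preferences, RSD is a run of all agents in uniformly random order. With ties we use the version of Svensson~\cite{Svensson}: each agent in turn keeps those of the remaining perfect matchings that are best for her, and a uniformly random survivor is returned. RSD is admissible and anonymous.

The next two lemmas hold for every admissible mechanism.

\begin{lem}\label{lem:closure}
Let $S\subseteq S'$. If every run without $a$ that exhausts $S$ also exhausts $S'$, then $F_a(S)=F_a(S')$.
\end{lem}
\begin{proof}
Let $a$ report an order with upper sets $S$ and $S'$. No run gives her an item of $S'\setminus S$.
\end{proof}

\begin{lem}\label{lem:equal}
Fix a profile, a set $J$ of agents, and an order $\rho$ with upper set $S$. Suppose that $\sum_{a\in J}F_a(S)=c$ in every profile obtained by switching a subset of $J$ to $\rho$. Then $F_a(S)=c/|J|$ for all $a\in J$, in all these profiles.
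\end{lem}
\begin{proof}
Use induction on the number of agents of $J$ who are not switched. The value of such an agent does not change if she switches, so it is $c/|J|$. By symmetry, the switched agents share the rest of the sum equally.
\end{proof}

\paragraph{Polynomials}
For $\alpha\in\mathbb{Z}_{\ge0}^N$ write $|\alpha|=\sum_i\alpha_i$, $x^\alpha=\prod_i x_i^{\alpha_i}$ and $\binom{x}{\alpha}=\prod_i\binom{x_i}{\alpha_i}$. Let $\Delta^\alpha$ be the corresponding forward difference, and let $\circ$ denote the coordinatewise product. Below, $p$ is a real polynomial of degree at most $d$ in $N$ variables, where $d\ge1$. Newton's formula
\[
p(x')=\sum_{|\alpha|\le d}\Delta^\alpha p(x)\binom{x'-x}{\alpha}
\]
has at most $(N+1)^d$ terms.

\begin{lem}\label{lem:coef}
For every vector $\theta$ of positive integers and every $\alpha$,
\[
|\Delta^\alpha p(0)|\le \big(4d(N+1)\big)^d\,\theta^{-\alpha}\max_{|\beta|\le d}|p(\theta\circ\beta)|.
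\]
\end{lem}
\begin{proof}
Let $P$ be the maximum. By Newton's formula, $p(\theta\circ\xi)=\sum_\beta b_\beta\binom{\xi}{\beta}$ with $|b_\beta|\le2^dP$. The absolute values of the coefficients of $\binom{\xi}{\beta}$ sum to $1$. Hence $p(x)=\sum_\gamma a_\gamma\theta^{-\gamma}x^\gamma$ with $\sum_\gamma|a_\gamma|\le(2(N+1))^dP$. At $x=0$, the difference $\Delta^\alpha x^\gamma$ vanishes unless $\gamma\ge\alpha$, and it is at most $2^dd^d$ in absolute value.
\end{proof}

\begin{lem}\label{lem:anti}
Let $M=24Nd^3$ and let $x$ be uniform in the box $\{0,\dots,M-1\}^N$. With probability at least $2/3$, every $x'$ in the box satisfies
\[
|p(x')|\le\big(2M(N+1)\sqrt{eN}\big)^d\,|p(x)|.
\]
\end{lem}
\begin{proof}
Put $G_j(x)=\sum_{|\alpha|=j}p(x+\alpha)^2$, and let $\mathbf{1}_i$ be the $i$th unit vector. Fix $j<d$ and all coordinates except $x_i$. As a polynomial in $x_i$, either $G_j$ is zero or it has at most $2d$ complex roots. If it is zero, or if $x_i$ is at distance at least $2d$ from every root, then
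\[
G_j(x+\mathbf{1}_i)\le\left(1+\tfrac1{2d}\right)^{2d}G_j(x)\le e\,G_j(x).
\]
This excludes at most $8d^2$ values of $x_i$. So with probability at least $1-8Nd^3/M=2/3$ the inequality holds for all $i$ and all $j<d$.

In that case $G_{j+1}(x)\le\sum_iG_j(x+\mathbf{1}_i)\le eN\,G_j(x)$. Therefore $|p(x+\alpha)|\le(eN)^{d/2}|p(x)|$ for $|\alpha|\le d$, and $|\Delta^\alpha p(x)|\le2^d(eN)^{d/2}|p(x)|$. Now apply Newton's formula, using $|\binom{x'-x}{\alpha}|\le M^d$.
\end{proof}

\section{Scarce items and small samples}\label{sec:sample}

Let the items be a set $U$ of size $u$ together with $z_1,\dots,z_r$ and $z$, where $r=n-u-1\ge0$. An order is \emph{regular} if it has $U$ as an upper set and continues with $z_1\succ\dots\succ z_r\succ z$. The agents are $0,1,\dots,n-1$.

\begin{thm}\label{thm:sample}
Consider an admissible mechanism in the strict or the normalized setting, and let $S\subseteq U$. On profiles in which agents $1,\dots,n-1$ are regular, $F_0(S)$ is a sum of functions, each depending on at most $u-1$ of their reports.
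\end{thm}

\begin{proof}
Let agent $0$ rank $S$ first and $z$ next. For $0\le t\le r$ put $P_t=U\cup\{z_1,\dots,z_t\}$ and define the order
\[
\beta_t:\qquad z_t\succ z_{t-1}\succ\dots\succ z_1\succ U\succ z_{t+1}\succ\dots\succ z_r\succ z.
\]
The items of $U$ are tied in the normalized setting, and appear in a fixed order in the strict setting. Throughout the proof, every agent other than $0$ ranks $z$ last. Hence agent $0$ always receives an item of $S+z$. Since $z$ is assigned with probability one,
\begin{equation}\label{eq:start}
F_0(S)=1-\sum_{a\ne0}F_a(P_r).
\end{equation}

We now replace the original reports one at a time. For $0\le s\le t\le r$, an \emph{$(s,t)$-term} is a number $F_a(P_t)$, with $a\neq0$, in a profile where the agents other than $0$ and $a$ are as follows.
\begin{itemize}
\item There are $t-s$ \emph{active} agents, who report $\beta_t$.
\item There are $r-t$ \emph{parked} agents. The sequence $z_{t+1},\dots,z_r$ is cut into intervals. An interval that ends at $z_j$ has as many parked agents as items, and they report $\beta_j$.
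\item The remaining $u-1+s$ agents keep their original regular reports.
\end{itemize}
The summands in~\eqref{eq:start} are $(r,r)$-terms, and a $(0,t)$-term depends on only $u-1$ original reports. So it suffices to express each $(s,t)$-term with $s\ge1$ through terms with first index $s-1$.

Let $a$ report $\beta_t$ and become active, and put $W=\{z_s,\dots,z_t\}$. Consider any run. While $W$ has a free item, active agents pick in $W$, original agents pick in $P_t$, and agent $0$ picks in $S+z$. It follows by induction on the picks that, during this time, parked agents pick in their own intervals. Thus the items of $W$ go only to active and original agents.

A run without $a$ contains at most $|W|-1$ active agents. If it exhausts $W$, then an original agent has picked in $W$, so $P_{s-1}$ is exhausted as well. By Lemma~\ref{lem:closure}, $F_a(W)=F_a(P_t)$. By symmetry, each of the $|W|$ active agents receives an item of $W$ with probability $1-F_a(P_t)$. All $|W|$ items are assigned, and so
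\begin{equation}\label{eq:step}
F_a(P_t)=\frac1{t-s+1}\sum_{b\text{ original}}\big(F_b(P_{s-1})-F_b(P_t)\big).
\end{equation}
Here $F_b(P_t)$ is an $(s-1,t)$-term. Regarding the active agents as parked on $W$, we see that $F_b(P_{s-1})$ is an $(s-1,s-1)$-term.
\end{proof}

For the rest of this section let $\M$ be an anonymous admissible mechanism in the strict setting, and put $d=u-1$. A \emph{type} is a strict order on $U$, which we identify with the regular order extending it. Write $F(S\mid m)$ for $F_0(S)$ when the other reports form the multiset $m$ of types. Averaging Theorem~\ref{thm:sample} over all permutations of the other agents gives a real function $K_\M$ such that
\[
F(S\mid m)=\mathbb{E}\big[K_\M(S\mid L)\big],
\]
where $L$ is the multiset of types of a uniformly random set of $d$ other agents. We call $K_\M$ the \emph{kernel} of $\M$. Its values need not be probabilities.

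The averaging can be inverted. Choose a \emph{default} type, and describe a multiset of known size by the numbers of agents of the other types. Any function $\varphi$ of multisets of size $d$ can be written as $\varphi(L)=\sum_{|\alpha|\le d}\varphi_\alpha\binom L\alpha$. Moreover $\mathbb{E}\binom L\alpha=\rho_{|\alpha|}\binom m\alpha$, where $\rho_j=\binom dj/\binom{n-1}j\ge n^{-j}$. Hence $h(m)=\mathbb{E}[\varphi(L)]$ is a polynomial of degree at most $d$, and
\begin{equation}\label{eq:invert}
\varphi(L)=\sum_{\alpha\le L}\frac{\Delta^\alpha h(0)}{\rho_{|\alpha|}}\binom L\alpha .
\end{equation}
In particular the kernel is unique, and $\varphi(L)=0$ whenever $h(m)=0$ for all $m\le L$.

Put $D=K_\M-K_{\mathrm{RSD}}$. Consider the \emph{small market} with $u$ agents and item set $U$. Write $D_a(S)$ for $D(S\mid L)$, where $L$ consists of the types of the agents other than $a$. The \emph{entry} of $a$ at item $i$ is $D_a(S)-D_a(S+i)$, where $S$ is the set of items she prefers to $i$. Clearly $D_a(\emptyset)=0$.

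\begin{lem}\label{lem:kernel}
In the small market, the entries at each item sum to zero, and Lemmas~\ref{lem:closure} and~\ref{lem:equal} hold with $D$ in place of $F$. In particular, the entry of $a$ at $i$ is zero if no run gives $i$ to $a$.
\end{lem}
\begin{proof}
Take $n$ regular agents and form a small market from a random set of $u$ of them. The expected sum of its entries at $i$ is $u/n$ times the difference between the probabilities that $\M$ and RSD assign $i$. This difference is zero. The inversion above, with $u$ and $n$ in place of $d$ and $n-1$, shows that the sum is zero in every small market.

Next suppose that every run of $L$ that exhausts $S$ also takes the item $i$. Choose a default type that ranks $i$ first. In the large market, let the other agents be some members of $L$ together with default agents. A run of these agents that leaves $i$ free contains no default agent. It is therefore a run of $L$ within $U$, and does not exhaust $S$. By Lemma~\ref{lem:closure}, $F(S\mid m)=F(S+i\mid m)$ for all $m\le L$, both for $\M$ and for RSD. Then~\eqref{eq:invert} gives $D(S\mid L)=D(S+i\mid L)$. Adding items one at a time proves Lemma~\ref{lem:closure} for $D$.

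The proof of Lemma~\ref{lem:equal} uses only that $F_a(S)$ is independent of the report of $a$ and is the same for agents with equal reports. Both hold for $D$.
\end{proof}

\section{Strict preferences and vertex covers}\label{sec:strict}

\begin{thm}\label{thm:approx}
There is an absolute constant $\delta>0$ with the following property. Let $\M$ be an anonymous admissible mechanism in the strict setting. Suppose that a randomized polynomial-time algorithm, given a profile, an agent and an item, approximates within a factor $2^{n^\delta}$ the probability that $\M$ gives this item to this agent. Then $\mathrm{NP}=\mathrm{RP}$.
\end{thm}

We use the following consequence of the PCP theorem~\cite{PY,ALMSS}. There are constants $\Delta_0$ and $\varepsilon>0$ for which the following problem is NP-hard. Given a graph $(V,E)$ with $\ell$ vertices and maximum degree at most $\Delta_0$, and an integer $k<\ell$, decide whether it has a vertex cover of size $k$ or every vertex cover has size at least $k+\varepsilon\ell$.

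Put $q=\ell-k$. The set $U$ consists of the edges $E$, a \emph{gate} $g_v$ for each $v\in V$, an item $y$, and \emph{buffer} items $w_1,\dots,w_q$. Thus $d=u-1=|E|+\ell+q$. A \emph{list} is a sequence of distinct items of $U$ outside the buffer. It stands for the type that ranks the list first, then $y$ if it is not listed, then $w_1,\dots,w_q$, and then the rest of $U$ in a fixed order. Agent $0$ has the list $E$. The other agents have types of two kinds:
\begin{itemize}
\item a \emph{cover type} lists a gate $g_v$ and then a subset of the edges at $v$, in a fixed order;
\item a \emph{guard type} lists $y$ and then a gate $g_v$.
\end{itemize}
We will ask for the probability that agent $0$ receives $y$. For this to happen, all edges must be taken before any guard has a turn.

Suppose that $V^*$ is a vertex cover of size $k$. Assign each edge to one of its endpoints in $V^*$, and for $v\in V^*$ let $B_v$ be the list consisting of $g_v$ and the edges assigned to $v$. Let $L^*$ consist of $|B_v|$ agents with list $B_v$ for each $v\in V^*$, and two guards with list $(y,g_v)$ for each $v\notin V^*$. Its size is $|E|+k+2q=d$. The main step is to show that the axioms determine the relevant kernel values at $L^*$.

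\begin{lem}\label{lem:witness}
$D(E\mid L^*)=D(E+y\mid L^*)=0$.
\end{lem}

\begin{proof}
We work in the small market and use Lemma~\ref{lem:kernel} throughout. Let $Z=\bigcup_{v\in V^*}B_v$. We keep the $2q$ guards of $L^*$ and vary the other agents.

An \emph{arrangement} partitions $Z$ into ordered \emph{blocks}. A block $B$ has $|B|$ agents, with a common list that lies in $Z$ and begins with $B$. Each block is declared to be of one of three kinds.
\begin{itemize}
\item The \emph{chained} blocks are concatenated into a sequence $Q$, possibly empty. The list of a chained block is the suffix of $Q$ that starts with this block.
\item The list of an \emph{open} block is the block itself.
\item The list of an \emph{idle} block continues arbitrarily.
\end{itemize}
Fix $Y\in\{\emptyset,\{y\}\}$. We prove that an agent who faces the guards and any arrangement has
\begin{equation}\label{eq:arr}
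D\big(Y\cup\{\text{items of chained and open blocks}\}\big)=0.
\end{equation}
This implies the lemma. In $L^*$, declare $B_v$ open if it contains an edge, and idle otherwise. In a run of $L^*$ at most $q$ guards miss their gates, so guards never go beyond the buffer and the other agents pick in their own blocks. A run that exhausts $E$ therefore exhausts the open blocks, and Lemma~\ref{lem:closure} applies.

We prove~\eqref{eq:arr} by induction, first on the number of items in chained and open blocks, and then on the number of open blocks.

\medskip\noindent\emph{Step 1: there is no open block.}
Let $J$ consist of the agents of the chained blocks and the additional agent to whom~\eqref{eq:arr} refers. She reports the list $YQ$, that is, $Y$ followed by $Q$. Switch any other members of $J$ to this list as well.

We first show that $D_a(Y)=0$ for every agent $a$ with list $YQ$. This is clear if $Y=\emptyset$, so let $Y=\{y\}$. While $y$ is free, no agent who ranks it first has had a turn, and all other agents pick in their own blocks. So only the agents who rank $y$ first have nonzero entries at $y$, and their values $D_a(\{y\})$ sum to zero. This remains true however they rank the other items. Lemma~\ref{lem:equal} gives $D_a(\{y\})=0$.

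Next we show by induction on the picks that, while $YQ$ has a free item, members of $J$ pick from their lists, idle agents pick in their blocks, and guards do not go beyond the buffer. This is immediate for idle agents and for agents with list $YQ$. It holds for guards because at most $q$ of them miss their gates. Suppose that an unswitched $a\in J$ finds her list exhausted, and let $Q'$ be the longest exhausted suffix of $Q$. The item before $Q'$ in $YQ$ is free. So the holders of $Q'$ are unswitched agents of blocks contained in $Q'$. There are at most $|Q'|$ such agents, and $a$ is one of them, a contradiction.

Hence only members of $J$ have nonzero entries in $Q$. The entries of each $a\in J$ in $Q$ sum to $-D_a(Y\cup Q)$. For an agent with list $YQ$ this follows from $D_a(Y)=0$. An unswitched agent leaves her list only when $Y\cup Q$ is exhausted, so for her it follows from Lemma~\ref{lem:closure}. Thus $\sum_{a\in J}D_a(Y\cup Q)=0$, and Lemma~\ref{lem:equal} gives~\eqref{eq:arr}.

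\medskip\noindent\emph{Step 2: profiles in which nobody goes beyond the buffer.}
Consider the guards and $|Z|+1$ other agents with lists in $Z+y$. Call this profile \emph{covered} if $Z$ has a partition in which each part $C$ is the initial set of the lists of $|C|$ designated agents, with different agents for different parts. We claim that in every run of a covered profile, each agent picks a listed item, $y$, or a buffer item.

Stop at the turn of the first agent who would do otherwise, and count her as having had her turn. In a part that is not exhausted, every designated agent who has had her turn holds an item of that part. So the number of free items in $Z$ is at most the number of non-guards still waiting. There are $|Z|+1$ non-guards, so at most one of them has had a turn without obtaining an item of $Z$ from her list. In each pair of guards, at most one has had a turn without obtaining their gate. Thus at most $q+1$ agents, including the current one, have needed $y$ or the buffer. These are $q+1$ items, so one is still free, a contradiction.

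\medskip\noindent\emph{Step 3: there is an open block.}
Let $B=(c_s,\dots,c_1)$ be open. Let $H$ be the union of $Y$, $Q$ and the other open blocks. All blocks other than $B$ stay unchanged, and we omit them and the guards from the notation. Define the lists
\[
X_j=(c_j,\dots,c_1),\qquad \pi_1=(H,c_1),\qquad \pi_i=(c_{i-1},c_i)\quad(i\ge2),
\]
where $H$ is in any fixed order. We claim that for $1\le j\le s$, for $\lambda$ equal to either $X_j$ or $X_jQ$, and for any idle blocks on $\{c_{j+1},\dots,c_s\}$,
\begin{equation}\label{eq:path}
D(H\cup X_j\mid j\text{ agents with list }\lambda)=(-1)^j\,j!\;D(\{c_j\}\mid\pi_1,\dots,\pi_j).
\end{equation}
For $j<s$ and $\lambda=X_j$, the left side vanishes by the main induction hypothesis. So once~\eqref{eq:path} is proved for some $j<s$, we also know that
\begin{equation}\label{eq:pathzero}
D(\{c_j\}\mid\pi_1,\dots,\pi_j)=0\quad\text{for any idle blocks on }\{c_{j+1},\dots,c_s\}.
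\end{equation}

We prove~\eqref{eq:path} by induction on $j$. Let $e_0$ be its left side. For $1\le i\le j$ put $C_i=\{c_i,\dots,c_j\}$ and
\[
e_i=D(C_i\mid \pi_1,\dots,\pi_i,\text{ and }j-i\text{ agents with list }\lambda).
\]
Consider the profile with $\pi_1,\dots,\pi_i$ and $j-i+1$ agents with list $\lambda$. It is covered: the set $C_i$ begins $\lambda$, and the single items $c_1,\dots,c_{i-1}$ begin $\pi_2,\dots,\pi_i$. By Step~2, items of $Z$ are picked only from lists. Items of idle blocks are listed only by idle agents, who therefore stay in their own blocks. So only $\pi_i$ and the agents with list $\lambda$ have nonzero entries in $C_i$.

The entries in $C_i$ of an agent with list $\lambda$ sum to $-e_i$. The only entry of $\pi_i$ in $C_i$ that can be nonzero is $D_{\pi_i}(H_i)-D_{\pi_i}(H_i+c_i)$, where $H_1=H$ and $H_i=\{c_{i-1}\}$ for $i\ge2$. Regard $C_i$, with the agents who have list $\lambda$, as an idle block. Then $D_{\pi_i}(H_i)=0$, by the main induction hypothesis if $i=1$, and by~\eqref{eq:pathzero} for $i-1$ otherwise. In a run without $\pi_i$, the item $c_i$ can be picked only by an agent with list $\lambda$, and then $C_i$ is exhausted. By Lemma~\ref{lem:closure}, $D_{\pi_i}(H_i+c_i)=D_{\pi_i}(H_i\cup C_i)=e_{i-1}$.

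The entries in $C_i$ sum to zero, so $e_{i-1}=-(j-i+1)e_i$. Applying this for $i=1,\dots,j$ proves~\eqref{eq:path}.

Finally take $j=s$. The right side of~\eqref{eq:path} does not depend on $\lambda$. Hence the value in~\eqref{eq:arr} is unchanged when the agents of $B$ change their list from $B$ to $BQ$. This makes $B$ a chained block and lowers the number of open blocks, so the value is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Choose one guard type as the default, and let $N$ be the number of other cover and guard types. Since the degrees are bounded, $N$ and $d$ are $O(\ell)$. Put
\[
M=24Nd^3,\qquad T=\ell^{\kappa},\qquad n=NMT+1,
\]
where the integer constant $\kappa$ is chosen below. No implied constant depends on $\kappa$ or on $\M$. Add items $z_1,\dots,z_r,z$ to $U$ to obtain $n$ items.

Let $h(m)=F(E\mid m)-F(E+y\mid m)$ be the probability that agent $0$ receives $y$. By Section~\ref{sec:sample}, $h$ is a polynomial of degree at most $d$ in $N$ variables. Let $\theta$ have entry $1$ for each cover type and $T$ for each other guard type, and put $p(x)=h(\theta\circ x)$. The reduction draws $x$ uniformly from $\{0,\dots,M-1\}^N$ and asks for $p(x)$. This is a valid query because $|\theta\circ x|\le n-1$. Write $\mathrm{cov}(\alpha)$ for the sum of the entries of $\alpha$ at cover types.

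\medskip\noindent\emph{Suppose that every vertex cover has size at least $k+\varepsilon\ell$.}
Consider a run without agent $0$ that exhausts $E$ and leaves $y$ free. It contains no guard, and each agent in it picks from her list. An agent picks an edge only if her gate is taken, so the taken gates form a vertex cover. The run therefore contains at least $|E|+k+\varepsilon\ell$ agents of cover types. It follows that $h(\alpha)=0$, and also $\Delta^\alpha h(0)=0$, whenever $\mathrm{cov}(\alpha)<|E|+k+\varepsilon\ell$.

For $|\beta|\le d$ the number $h(T\beta)$ is a probability. Lemma~\ref{lem:coef}, with all scales equal to $T$, gives $|\Delta^\alpha h(0)|\le\ell^{O(\ell)}T^{-|\alpha|}$. Also $\binom{\theta\circ x}{\alpha}\le M^dT^{|\alpha|-\mathrm{cov}(\alpha)}$. By Newton's formula, every $x$ in the box satisfies
\begin{equation}\label{eq:no}
p(x)\le\ell^{O(\ell)}\,T^{-|E|-k-\varepsilon\ell}.
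\end{equation}

\medskip\noindent\emph{Suppose that there is a vertex cover of size $k$.}
Let $\varphi(L)=K_\M(E\mid L)-K_\M(E+y\mid L)$. By Lemma~\ref{lem:witness}, $\varphi(L^*)$ has the same value as for RSD. In RSD the items of $U$ go to the first $u$ agents. Since the kernel is unique, this value is $u/n$ times the probability that RSD gives $y$ to agent $0$ in the small market with $L^*$. She receives $y$ if the agents of cover types pick first and she picks next. So $\varphi(L^*)\ge1/(n\cdot d!)$.

By~\eqref{eq:invert}, some $\alpha\le L^*$ satisfies
\[
|\Delta^\alpha h(0)|\ge\frac{n^{-|\alpha|-1}}{2^d\,d!}\ge\ell^{-O(\ell)}\,T^{-|\alpha|-1}.
\]
Here $\mathrm{cov}(\alpha)\le|E|+k$ and $\theta^\alpha=T^{|\alpha|-\mathrm{cov}(\alpha)}$. By Lemma~\ref{lem:coef}, some $\beta$ with $|\beta|\le d$ has $|p(\beta)|\ge\ell^{-O(\ell)}T^{-|E|-k-1}$. This $\beta$ lies in the box. By Lemma~\ref{lem:anti}, with probability at least $2/3$,
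\begin{equation}\label{eq:yes}
p(x)\ge\ell^{-O(\ell)}\,T^{-|E|-k-1}.
\end{equation}

We may assume that $\ell\ge\max(5,2/\varepsilon)$. For a large enough constant $\kappa$, the bound~\eqref{eq:yes} exceeds the bound~\eqref{eq:no} by a factor of at least $\ell^\ell>4^\ell$. Since $n$ is polynomial in $\ell$, there is a constant $\delta>0$ with $n^\delta\le\ell$. An approximation of $p(x)$ within $2^{n^\delta}$ then separates the two cases with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Normalized preferences and counting matchings}\label{sec:ties}

We now allow ties and no longer assume anonymity. Let $G$ be a bipartite graph between agents $1,\dots,n-1$ and a nonempty set $S$ of items. After adding isolated agents we may assume that $n\ge|S|+2$. Let $b(G)$ be the number of sets of agents that can be perfectly matched to $S$. Computing $b(G)$ is \#P-complete~\cite{CPV}.

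Put $U=S+y$ and $u=|U|$, and add items $z_1,\dots,z_r,z$ as in Section~\ref{sec:sample}. An agent $a\ge1$ with neighborhood $N(a)$ reports the indifference classes
\[
N(a)\;\succ\;U\setminus N(a)\;\succ\;z_1\succ\dots\succ z_r\succ z .
\]
Agent $0$ reports the class $S$, then $z$, and then all other items.

\begin{thm}\label{thm:count}
On this profile, every admissible mechanism in the normalized setting gives agent $0$ an item of $S$ with probability exactly
\[
\frac un-\frac{b(G)}{n\binom{n-1}{u-1}} .
\]
\end{thm}

\begin{proof}
We first check the formula for RSD. If agent $0$ has at most $u-2$ predecessors, she obtains an item of $S$. If she has at least $u$, they use all of $U$. Suppose that she has exactly $u-1$. If they can be perfectly matched to $S$, they all secure their top classes and she fails. Otherwise one of them has secured a class that contains $y$, so they can be served in a way that leaves an item of $S$ free. This gives the formula.

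Equations~\eqref{eq:start} and~\eqref{eq:step} express $F_0(S)$ through $(0,t)$-terms, with coefficients that do not depend on the mechanism. It remains to show that each $(0,t)$-term $F_a(P_t)$ is the same for all admissible mechanisms.

Let $L$ be the set of $u-1$ agents who keep their original reports, and let $a$ report $\beta_t$. Let $J$ consist of $L$, agent $0$, agent $a$ and the $t$ active agents, so that $|J|=|P_t|+1$. In every profile below, each member of $J$ has $P_t$ as an upper set, except that agent $0$ may keep her report. While $P_t$ has a free item, parked agents pick in their own intervals. So all of $P_t$ goes to $J$, and exactly one member of $J$ receives an item outside $P_t$.

\medskip\noindent\emph{Case 1: $L$ cannot be perfectly matched to $S$.}
Switch any members of $J$ to $\beta_t$. We claim that $F_0(S)=F_0(P_t)$. Let agent $0$ report the classes $S\succ P_t\setminus S\succ I\setminus P_t$, and consider a Pareto optimal matching.

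Suppose that she holds some $z_j$ with $j\le t$. Since $|L|<u$, an agent who reports $\beta_t$ holds an item of $U$. Exchanging the two items is a Pareto improvement. Suppose instead that she holds $y$. The holders of $S$ cannot all be unswitched members of $L$ who hold neighbors. So one of them is indifferent between her item and $y$, and again an exchange is a Pareto improvement. This proves the claim.

Hence $\sum_{b\in J}F_b(P_t)=1$ in all these profiles, and Lemma~\ref{lem:equal} gives $F_b(P_t)=1/|J|$ for all $b\in J$. The same argument applies to any $L$ once one of its members has been switched to $\beta_t$.

\medskip\noindent\emph{Case 2: $L$ can be perfectly matched to $S$.}
The value $F_b(P_t)$ does not depend on the report of $b$. So by the last remark it equals $1/|J|$ for each $b\in L$. By symmetry among the $t+1$ agents who report $\beta_t$,
\[
(t+1)F_a(P_t)=1-\frac{u-1}{|J|}-F_0(S).
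\]
We finish by showing that $F_0(S)=1/u$ in this profile.

Put $C=L\cup\{0\}$. Let each $b\in L$ report any regular order whose top class lies between $N(b)$ and $S$, and let agent $0$ report the regular order $\gamma$ with top class $S$. Any $u-1$ members of $C$ can be matched to their top classes, since agent $0$ can replace any member of $L$.

Consider a Pareto optimal matching. If an agent who reports $\beta_t$ holds an item of $U$, then no member of $C$ holds an item $z_j$ with $j\le t$, since these two agents would exchange. Only one member of $J$ is outside $P_t$. So $U$ is held either by $C$, or by $u-1$ members of $C$ and one agent who is indifferent among its items. In the first case let the holder of $y$ keep it, and in the second case give $y$ to the indifferent agent. The other $u-1$ holders can then be given their top classes, and nobody is hurt. By Pareto optimality they already hold items of their top classes. Thus exactly one member of $C$ misses her top class, and she receives an item outside $S$.

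Apply this when $b\in L$ reports the classes $N(b)\succ S\setminus N(b)\succ y$. It gives $F_b(N(b))=F_b(S)$. Therefore $\sum_{b\in C}F_b(S)=1$ whenever agent $0$ and any members of $L$ report $\gamma$, and the rest of $L$ keep their original reports. By Lemma~\ref{lem:equal}, $F_0(S)=1/u$.
\end{proof}

\begin{cor}
For every admissible mechanism in the normalized setting, it is \#P-hard to compute the assignment probabilities, and it is \#P-hard to compute the expected social welfare to within an additive $4^{-n}$.
\end{cor}
\begin{proof}
The first statement follows from Theorem~\ref{thm:count}. For the second, recall that we were free to choose the valuation that represents each order. Give agent $0$ value $1$ on $S$, and let all other values in the profile be at most $8^{-n}$. The expected welfare is then within $n8^{-n}$ of the probability in Theorem~\ref{thm:count}. Since $n\ge3$, the total error is less than $1/(n2^n)$, which is small enough to recover $b(G)$.
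\end{proof}

\section{Open questions}

We do not know whether anonymity can be weakened to symmetry in Theorem~\ref{thm:approx}. We also do not know whether a cardinal mechanism that is truthful only in expectation can be symmetric, ex post Pareto optimal and easy to evaluate.

One reading of the conjecture of~\cite{ASZ} also remains open. Suppose that a mechanism is defined \emph{only} on dichotomous preferences, is symmetric and optimal, and is truthful for every outcome of its coins. Must its probabilities be hard to compute? Our proofs use other reports, so they do not apply. The natural candidate for a counterexample fails.

\begin{cl}
For seven agents with dichotomous preferences, no lottery over deterministic truthful mechanisms always yields the egalitarian (leximin) utilities.
\end{cl}
\begin{proof}
Let six agents each like one item: one likes $i_1$, one likes $i_2$, two like $i_3$ and two like $i_4$. Given these reports, a deterministic truthful mechanism lets the seventh agent obtain some set of items, and satisfies her exactly when she likes one of them. Let $E_1$, $E_2$ and $E_3$ be the events that this set meets $\{i_1\}$, $\{i_2\}$ and $\{i_3,i_4\}$, respectively.

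Her egalitarian utility is $1/2$ if she likes $\{i_1\}$ or $\{i_1,i_3,i_4\}$, and likewise with $i_2$ in place of $i_1$. Hence $E_3\subseteq E_1\cap E_2$ almost surely. It is $2/3$ if she likes $\{i_1,i_2\}$, so $\Pr[E_1\cap E_2]=1/3$. But it is $2/5$ if she likes $\{i_3,i_4\}$, so $\Pr[E_3]=2/5$, a contradiction.
\end{proof}

\end{document}
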